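# The Exact Power Envelope for Discrete Effects in Additive Models under Algebraic Strong Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests for the effect of a discrete regressor in a stationary additive model whose serial dependence is restricted only by $\alpha(s)=O(s^{-a})$, $a>2$. The response is bounded, the components are smooth, and the design density is bounded above and below. Suppose that the true law mixes with an exponent $b>a$ and that its long-run covariance operator satisfies an invertibility condition. Then no test of uniform asymptotic level $\alpha_0$ has local power above

$$\Phi\Big(h+\Phi^{-1}\big(1\wedge \alpha_0e^{ah^2/(2(b-a))}\big)\Big),$$

where $h$ is the distance from the null in standard errors of the optimal moment estimator. For every $b$ we construct a law at which this bound is attained. Thus the Gaussian envelope is valid when mixing is faster than every power, and it can be exceeded at every algebraic rate. We also show that no positive bound on the strong mixing coefficients suffices for the convolution theorem along contiguous, uniformly mixing alternatives.

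**Keywords:** Additive models, discrete regressors, semiparametric efficiency, power envelope, strong mixing

**AMS Codes:** 62G10, 62G20, 62M10

## 1 Introduction

The effect of a discrete regressor in an additive model can be estimated at the root-n rate, and the question is then how precise inference can be. For independent data the efficiency bound is due to Chamberlain (1987, 1992), and root-n estimators are given by Robinson (1988), Delgado and Mora (1995) and Fan, Härdle and Mammen (1998). Camlong-Viot, Rodríguez-Póo and Vieu (2006) carried the model over to time series. Their errors have mean zero given the current regressors, and their strong mixing coefficients decay algebraically. They describe their estimator as efficient but do not state the bound. We ask what the bound is.

The natural candidate is the smallest long-run variance $V$ of a moment estimator (Hansen, 1985). To make it a bound for all procedures, one must perturb the true law without leaving the model. This has been done for Markov chains (Penev, 1991; Greenwood and Wefelmeyer, 1995; Carrasco and Florens, 2014). Müller (2011) obtains Gaussian power envelopes for tests that keep their level under all laws obeying a given weak convergence, whether or not these laws are stationary and mixing. The closest work is the preprint arXiv:2612.30007. It proves convolution and minimax theorems for time series moment models along a family of stationary alternatives, with the optimal moment variance as the bound.

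This paper requires validity only under algebraic strong mixing, so the perturbed laws must keep the assumed mixing rate uniformly. This changes the answer. The assumption carries information about the regression coefficient, and the largest possible amount depends only on the ratio of the assumed exponent $a$ to the true exponent $b$.

For bounded responses and under the conditions of Section 2, we find a non-Gaussian power envelope that holds at every law with exponent $b>a>2$. One such law attains it. At small significance levels the envelope amounts to replacing $V$ by $(1-a/b)V$. The laws that attain it are artificial, and their role is to show that the mixing assumption implies no better bound.

Section 2 introduces the model and a benchmark test. Section 3 contains the main results, and Section 4 applies them to confidence intervals. The proofs are in the Appendix.

## 2 Additive Regression with a Discrete Effect

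Let $X=(X_1,X_2,X_3,X_4)$, where $X_1\in[0,1]^{p_1}$ and $X_3\in[0,1]^{p_2}$ are continuous, and $X_2,X_4$ take finitely many values. We observe $Z_t=(X_t,Y_t)$, $1\le t\le n$, from a stationary process with

$$Y_t=\gamma D_t+m_1(X_{1t})+m_2(X_{2t})+m_{34}(X_{3t},X_{4t})+\epsilon_t,\qquad E(\epsilon_t\mid X_t)=0. \tag{1}$$

Here $D=d(X_2)$ for a known function $d$. The function $m_2$ ranges over a given linear space $\mathcal U_2$ that contains the constants but not $d$. Thus $\gamma$ may be a contrast between categories or a slope of the partially linear model. The functions $m_1,m_{34}$ have $k>p=\max(p_1,p_2)$ continuous derivatives. We write $\mathcal U$ for the space of sums $m_1+m_2+m_{34}$.

The coefficient $\alpha(s)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(Z_t,t\le0)$ and $B\in\sigma(Z_t,t\ge s)$. The larger coefficient $\beta(s)$ is the total variation distance between the joint law of these two halves and the product of their laws.

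Fix $a>2$. Let $\mathcal M(C)$ be the set of stationary laws satisfying (1) and the following conditions, and let $\mathcal M=\bigcup_C\mathcal M(C)$.

**(H.1)** $|Y|\le C$, and the components and their derivatives up to order $k$ are bounded by $C$.

**(H.2)** $X$ has a density $f$, relative to Lebesgue and counting measure, with $1/C\le f\le C$.

**(H.3)** $\alpha(s)\le Cs^{-a}$ for $s\ge1$.

The density $f$ is unknown. Lagged responses may be among the regressors, but no such identity is imposed on the laws in $\mathcal M$.

Fix $\alpha_0\in(0,1/2)$. Tests $\phi_n$ of $\gamma=\gamma_n$ have *level* $\alpha_0$ if

$$\limsup_n\ \sup\{E_Q\phi_n:\ Q\in\mathcal M(C),\ \gamma(Q)=\gamma_n\}\le\alpha_0\quad\text{for every }C. \tag{2}$$

At the true law $P$, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(f)$. For bounded $w$ put

$$\Omega w(x)=\sum_{j\in\mathbb Z}E[\epsilon_0\epsilon_jw(X_j)\mid X_0=x]. \tag{3}$$

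The series converges in $L^1$, and $\langle w,\Omega w\rangle$ is the long-run variance of $w(X_t)\epsilon_t$. Our last condition concerns $P$ only.

**(H.4)** $E(\epsilon^2\mid X)$ is bounded away from zero. The operator $\Omega$ extends to a bounded invertible operator on $L^2(f)$, and $\Omega^{-1}$ maps bounded functions to bounded functions.

Given its first part, (H.4) holds when $E(\epsilon_0\epsilon_j\mid X_0,X_j)=0$ for $j\ne0$. By the Fredholm alternative, it also holds when the terms $j\neq0$ add up to an integral operator with bounded kernel and $\Omega$ is injective on $L^2(f)$. The optimal moment variance $V$ is given by

$$V^{-1}=\inf_{u\in\mathcal U}\langle D-u,\Omega^{-1}(D-u)\rangle. \tag{4}$$

We study power at $P$ when the null value is

$$\gamma_n=\gamma(P)-h\sqrt{V/n},\qquad h>0. \tag{5}$$

The other direction follows by changing the sign of $Y$. For $\kappa\in[0,\infty]$ define

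$$\Pi_\kappa(h)=\Phi\Big(h+\Phi^{-1}\big(1\wedge\alpha_0e^{\kappa h^2/2}\big)\Big). \tag{6}$$

The Gaussian envelope is $\Pi_0$. A series method in the manner of Donald and Newey (1994) approaches it. Form $\mathcal U_n$ by taking $m_1$ and $m_{34}(\cdot,x_4)$ piecewise polynomial, of degree less than $k$, on regular grids of $J\asymp n^\nu$ cubes, where $p/(2k)<\nu<1/2$. For a bounded instrument $w$, let $\hat w_t$ and $\hat\epsilon_t$ be the least squares residuals of $w(X_t)$ and $Y_t-\gamma_nD_t$ on $\mathcal U_n$. Put

$$R_n(\gamma)=n^{-1/2}\sum_t\hat w_t(Y_t-\gamma D_t). \tag{7}$$

Let $\hat\sigma^2$ be the positive part of the sum of the sample autocovariances of $\hat w_t\hat\epsilon_t$ at lags $|j|\le\log n$.

**Theorem 1** *For every bounded $w$ and $\iota>0$, the test that rejects when $R_n(\gamma_n)>\Phi^{-1}(1-\alpha_0)\hat\sigma+\iota$ has level $\alpha_0$. If $P\in\mathcal M$ satisfies (H.4), then $w$ and $\iota$ can be chosen to bring its limiting power under (5) arbitrarily close to $\Pi_0(h)$.*

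## 3 The Power Envelope

We first bound the power of all tests.

**Theorem 2** *Let $P\in\mathcal M$ satisfy (H.4) and $\alpha(s)=O(s^{-b})$ with $b>a$. Put $\kappa=a/(b-a)$. Every sequence of tests of level $\alpha_0$ for the null values (5) satisfies*

$$\limsup_nE_P\phi_n\le\Pi_\kappa(h).$$

*If $\alpha(s)$ decays faster than every power, the bound is therefore $\Pi_0(h)$.*

No Markov, martingale or absolute regularity property is used. The next result shows that the bound is exact.

**Theorem 3** *Let $b\ge a$ and $\kappa=a/(b-a)\in(0,\infty]$. There is a law $P\in\mathcal M$ satisfying (H.4), with pairwise independent observations and $\beta(s)=O(s^{-b})$, that has the following property. For every $h>0$ there are tests of level $\alpha_0$ for the null values (5) with*

$$\lim_nE_P\phi_n=\Pi_\kappa(h).$$

At this law, power one is reached at a finite local distance. The case $b=a$ shows that no nontrivial envelope holds throughout $\mathcal M$.

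The constant $\kappa$ has a simple heuristic explanation. Shifting $\gamma$ by $h$ standard errors over $Kn$ observations takes a likelihood ratio whose $L^q$ norm is about $e^{(q-1)h^2K/2}$. By Hölder's inequality, it can raise a mixing coefficient $s^{-b}$ to that norm times $s^{-b(1-1/q)}$. Keeping the exponent $a$ requires $q=1+\kappa$. To offset the growth in $K$, the perturbed process must then restart about $\kappa h^2/2$ times per $n$ observations. A test that detects restarts can spend its whole level on samples that contain none, and these have probability $e^{-\kappa h^2/2}$.

One might expect the whole classical theory to return when mixing is fast. The convolution theorem of Hájek (1970) does not. Call $(Q_n)$ *local at $P$* if it lies in one $\mathcal M(C)$ and its laws of $(Z_1,\dots,Z_n)$ are contiguous to those under $P$. An estimator is *regular at $P$* if $\sqrt n(\hat\gamma_n-\gamma(Q_n))$ has the same limit law along all local sequences.

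**Theorem 4** *For every positive sequence $c(s)$ there is a law $P\in\mathcal M$ satisfying (H.4), with $\alpha(s)\le c(s)$ for $s\ge2$, such that*

$$\sqrt n\,(\gamma(Q_n)-\gamma(P))\to0$$

*along every sequence local at $P$. Any estimator can be modified to be regular at $P$ with asymptotic variance zero, although $V>0$, without changing its limit laws along sequences local at other points of $\mathcal M$.*

## 4 An Application: The Length of Confidence Intervals

Table 1 gives the largest power that the mixing assumption permits at the 5% level.

| $b/a$ | $h=1$ | $h=1.5$ | $h=2$ | $h=2.5$ |
|---|---|---|---|---|
| $\infty$ | 0.26 | 0.44 | 0.64 | 0.80 |
| 5 | 0.28 | 0.50 | 0.73 | 0.90 |
| 3 | 0.30 | 0.56 | 0.82 | 0.96 |
| 2 | 0.35 | 0.68 | 0.95 | 1.00 |

Table 1: *The envelope $\Pi_\kappa(h)$ for $\alpha_0=0.05$.*

Let $I_n$ be a confidence interval with asymptotic coverage at least $1-\alpha_0$, uniformly on each $\mathcal M(C)$. Its expected length is $\int P(\gamma\in I_n)\,d\gamma$ (Pratt, 1961). Under the conditions of Theorem 2, Fatou's lemma gives

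$$\liminf_n\sqrt n\,E_P|I_n|\ge2\sqrt V\int_0^\infty(1-\Pi_\kappa(h))\,dh. \tag{8}$$

As $\alpha_0\to0$, the right side is equivalent to $2\{2(1-a/b)V\log(1/\alpha_0)\}^{1/2}$. To first order, this is the length of the usual interval with $V$ replaced by $(1-a/b)V$.

## Appendix

Notation is local to each proof, and $n$ is large. The constants $C,c$ do not depend on $n$, on lags or on intervals. Intervals are sets of consecutive integers. We use three known facts.

**(A)** Variables bounded by one that depend on stretches at lag $s$ have covariance at most $4\alpha(s)$ in absolute value. With another absolute constant, the same holds for inner products of Hilbert-valued variables (Dehling and Philipp, 1982). Hence a joint cumulant of fixed order of bounded functions of $Z_{t_0},\dots,Z_{t_l}$ is $O(\alpha(d))$, where $d$ is the largest spacing between the ordered times and $\alpha(0)=1$.

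**(B)** Under (H.3), partial sums of a bounded centred function satisfy $E\max_{i\le l}S_i^4\le Cl^2$ (Yokoyama, 1980; Móricz, 1976). With Bernstein's blocks, this gives the central limit theorem for arrays with common bounds and convergent long-run variances.

**(C)** If real variables $\xi_i$, bounded by $x$, depend on successive stretches at lags at least $s$, there are independent $\xi_i^*$ with the same marginal laws and $E|\xi_i-\xi_i^*|\le Cx\alpha(s)$ (Rio, 2000, Chapter 5).

### Proof of Theorem 1

Let $Q\in\mathcal M(C)$. Let $w_{Q,n}$ be $w$ minus its $L^2(Q)$ projection on $\mathcal U_n$. We show that $w_{Q,n}$ is uniformly bounded and that, uniformly in $Q$,

$$R_n(\gamma(Q))=n^{-1/2}\sum_tw_{Q,n}(X_t)\epsilon_t+o_p(1). \tag{9}$$

Under the uniform law the three parts of $u\in\mathcal U_n$ are orthogonal once $m_1$ and $m_{34}$ are centred. By (H.2), each part therefore has $L^2$ norm at most $C\|u\|_2$. It follows that an $L^2(Q)$-orthonormal basis $\varphi$ of $\mathcal U_n$ satisfies $|\varphi(x)|^2\le CJ$.

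If $u_1+u_2+u_{34}$ is the projection of $w$, then $u_1$ is the projection of $E[w-u_2-u_{34}\mid X_1]$ on the piecewise polynomials. This conditional mean is bounded by (H.2), and the projection acts cube by cube. So $u_1$ is bounded, and likewise $u_2$ and $u_{34}$.

By (A), the sample Gram matrix of $\varphi$ is $I+O_p(J/\sqrt n)$. The sample means of $\varphi\epsilon$ and $\varphi w_{Q,n}$ are $O_p(\sqrt{J/n})$. Replacing $\hat w$ by $w_{Q,n}$ in $n^{-1/2}\sum\hat w_t\epsilon_t$ thus costs $O_p(J/\sqrt n)$. The approximation error of $\mathcal U_n$ contributes $O(\sqrt nJ^{-k/p})$. This proves (9).

The same bounds show that the residuals have uniform errors $O_p(n^{-c})$, both under the null and at $P$ under (5). So $\hat\sigma^2$ is consistent for the long-run variance in (9), and (B) gives the level.

For bounded $w\perp\mathcal U$, the statistic $R_n(\gamma_n)$ tends under $P$ to $N(h\sqrt V\langle w,D\rangle,\langle w,\Omega w\rangle)$. Let $u^*$ attain (4) in the closure of $\mathcal U$, and put $w^*=\Omega^{-1}(D-u^*)$. Then $w^*\perp\mathcal U$ and $\langle w^*,D\rangle=\langle w^*,\Omega w^*\rangle=1/V$. Truncate $w^*$ and subtract the projection on that closure, which is bounded as a limit of the projections above. This gives bounded instruments $w\perp\mathcal U$ converging to $w^*$. Finally let $\iota\to0$. ∎

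### Proof of Theorem 2

Let $g,g'$ be bounded centred functions of one observation, and write $g_t=g(Z_t)$. Let $\tau^2>0$ be the long-run variance of $g$. Put $v=n^{-1/2}g+n^{-1}g'$ and take $\lambda>\kappa\tau^2/2$. Using only the mixing rate of $P$, we shall construct stationary laws $Q_n$ with three properties. First,

$$\alpha_{Q_n}(s)\le Cs^{-a}\quad\text{for all }s. \tag{10}$$

Second, for tests with $E_P\phi_n\to\pi$,

$$\liminf_n E_{Q_n}\phi_n\ge e^{-\lambda}\Phi(\Phi^{-1}(\pi)-\tau). \tag{11}$$

Third, the law of $Z_0$ under $Q_n$ is within $o(1/n)$ in total variation of a law $\hat Q_n$ whose density relative to the marginal of $P$ tends uniformly to one, and which satisfies, uniformly in $|\varphi|\le1$,

$$\hat Q_n\varphi=E\varphi+\sum_j\operatorname{Cov}(\varphi_0,v_j)+\frac1{2n}\sum_{j,l}\operatorname{cum}(\varphi_0,g_j,g_l)+o(1/n). \tag{12}$$

We first deduce the theorem. Let $m$ be the regression function of $P$. Take $u\in\mathcal U$ and put

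$$r=-h\sqrt V(D-u),\qquad g=(\Omega^{-1}r)(X)\,\epsilon,\qquad g'=w'(X)\,\epsilon .$$

By (4), $\tau^2=\langle r,\Omega^{-1}r\rangle$ can be made arbitrarily close to $h^2$. The function $m_n=m+r/\sqrt n$ has the form (1), with coefficient $\gamma_n$.

Apply (12) to $\varphi=\psi(X)(Y-m_n(X))$ with $|\psi|\le1$. The terms of order $n^{-1/2}$ cancel, leaving

$$\hat Q_n\varphi=n^{-1}\langle\psi,\Omega w'+r_2\rangle+o(1/n).$$

Here $r_2$ does not depend on $w'$, and it belongs to $L^1$ by (A). Given $\delta>0$, (H.4) provides a bounded $w'$ with $\|\Omega w'+r_2\|_1\le\delta$.

Let $\hat m$ and $\hat s^2$ be the conditional mean and variance of $Y$ under $\hat Q_n$. Then $\hat Q_n|\hat m-m_n|\le2\delta/n$, and $\hat m-m_n\to0$ uniformly. Multiply $\hat Q_n$ by the positive density

$$1-(\hat m-m_n)(X)\,\{Y-\hat m(X)\}/\hat s^2(X).$$

The resulting law has regression function exactly $m_n$ and satisfies (H.1) and (H.2). It is within $C\delta/n$ of the marginal of $Q_n$, where $C$ depends only on $P$.

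Apply the kernel of a maximal coupling between these two marginals independently at each time. This does not increase the mixing coefficients. It produces null laws in a single $\mathcal M(C')$, and it changes the sample with probability at most $C\delta$. By (2) and (11), every limit point $\pi$ of the power satisfies

$$\alpha_0\ge e^{-\lambda}\Phi(\Phi^{-1}(\pi)-\tau)-C\delta .$$

Let $\delta\to0$, $\lambda\downarrow\kappa\tau^2/2$ and $\tau\to h$. This gives $\pi\le\Pi_\kappa(h)$.

**Construction of $Q_n$**

Choose $q>1+\kappa$ and $\lambda_1,\lambda_2,a'$ with

$$(q-1)\tau^2/2<\lambda_1<\lambda_2<\lambda,\qquad a<a'<b(1-1/q).$$

Put $c_0=\lambda_1+\tau^2/2$, and take $\iota\in(0,1)$ with $(q+\iota)\tau^2/2<c_0$. Let $\eta$ be small, with $1/\eta$ an integer. In exponents, $O(\eta)$ has a constant that does not depend on $\eta$. For an interval $I$ define

$$T_I=\sum_{t\in I}v_t,\qquad U_I=\exp(T_I-c_0|I|/n).$$

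Under algebraic mixing, rare long excursions may dominate $EU_I$. We remove them scale by scale. For $0\le i\le1/\eta-16$ let

$$\ell_i=\lfloor n^{i\eta}\rfloor,\qquad x_i=R^in^{-2\eta},\qquad R=2\lceil b/\eta\rceil+6,$$

and let $\ell_{-1}=0$. Write $\ell_*\sim n^{1-16\eta}$ and $x_*\to0$ for the last values.

An interval $J$ with $\ell_{i-1}<|J|\le\ell_i$ has *level* $i$, and it is *heavy* if $|T_J|>x_i$. A *defect* is a heavy interval with no heavy proper subinterval. Let $G_I$ be the event that $I$ contains no defect, or equivalently no heavy interval. By (B), $P(G_I^c)\le Cn^{-24\eta}$ when $|I|\le4\ell_*$. Hence $P(G_I)\to1$ uniformly for $|I|\le n\log^2n$.

With $\Lambda=n^{b/q}$, define a measure on $(Z_t)_{t\in I}$ by

$$\mu_I=U_I\,1_{G_I}\,1\{U_I\le\Lambda\}\,P.$$

Let $z(|I|)$ be its mass and $P_I=\mu_I/z(|I|)$. If the mass is zero or $|I|>n\log^2n$, take $P_I=P$.

Cut $\mathbb Z$ between consecutive integers, independently with probability $\lambda/n$. Fill the resulting blocks $I$ independently with the laws $P_I$. This defines the stationary law $Q_n$. The geometric blocks are those of the stationary bootstrap (Politis and Romano, 1994).

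We need three estimates. For any given interval of length $O(u)$,

$$P(\text{a defect longer than }u\text{ meets the interval})\le Cu^{-b+O(\eta)}. \tag{13}$$

For disjoint, possibly empty, intervals $I,J$ of length at most $n\log^2n$, and integers $i,j$,

$$P\big(G_I\cap G_J,\ \lfloor\log U_I\rfloor=i,\ \lfloor\log U_J\rfloor=j\big)\le\pi_{ij}:=Ce^{-q(i+j)-\iota(|i|+|j|)}+n^{-b+O(\eta)}. \tag{14}$$

Finally, let $I\supset[0,s]$ with $1\le s\le\ell_*$, and put $I_-=I\cap(-\infty,0]$ and $I_+=I\cap[s,\infty)$. There are probability laws $\nu_\pm$, depending on $I$ only through $I_\pm$ respectively, such that

$$|P_I(AB)-\nu_-(A)\nu_+(B)|\le Ce^{\lambda_2|I|/n}s^{-a'} \tag{15}$$

for all functions $|A|,|B|\le1$ of the observations in $I_-$ and $I_+$.

**Proof of (13)**

Heavy intervals are longer than $n^{1/4}$, so only levels with $\ell_i\ge\max(u,n^{1/4})$ matter. The defects of level $i$ in question lie in an interval of length $O(\ell_i)$. Cut it into $N=O(n^\eta)$ blocks of length $\ell_{i-1}$. Let $\xi_l$ be the block sums clipped at $\pm x$, where $x=x_{i-1}$. A defect forces $\sum|\xi_l|>(R-2)x$.

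Apply (C) to the even blocks and to the odd blocks. Outside probability $CN\alpha(\ell_{i-1})$, each family has total coupling error at most $x$. By Chebyshev's inequality, $P(|\xi_l^*|>x/N)\le Cn^{-10\eta}$. Outside probability $n^{-b}$, fewer than $\lceil b/\eta\rceil$ members of each family therefore exceed $x/N$. On the remaining event, $\sum|\xi_l|\le(R-3)x$.

Level $i$ thus contributes at most $C\ell_i^{-b+O(\eta)}$. Summing over the levels gives (13).

**Proof of (14)**

Leave a piece of length between $\ell_*$ and $O(\ell_*)$ at each end of $I$ and $J$, or the whole interval if it is too short. On $G_I\cap G_J$ these pieces contribute $o(1)$. Cut the rest into alternating blocks of lengths $L\ell_*$ and $\ell_*$, where $L$ is a large constant. Clip their sums at $\pm Lx_*$, which changes nothing on $G_I\cap G_J$.

By (B), the clipped sum $\xi$ of a block $B$ satisfies

$$|E\xi|\le C(|B|/n)^2x_*^{-3}=o(|B|/n),\qquad E\xi^2\le(\tau^2+o(1))|B|/n .$$

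So $\log Ee^{y\xi}\le(y^2\tau^2/2+o(1))|B|/n$ for fixed $y$.

Apply (C) to the long blocks and to the short blocks. The total error exceeds one with probability at most $n^{-b+O(\eta)}$. Let $T_I^*,T_J^*$ be the coupled sums. Use Hölder's inequality between the two families, with an exponent close to one on the long blocks, and take $L$ large. For $y,y'\in\{q-\iota,q+\iota\}$ we get

$$E\exp\{y(T_I^*-c_0|I|/n)+y'(T_J^*-c_0|J|/n)\}\le1 .$$

Markov's inequality, with $y,y'$ chosen according to the signs of $i,j$, proves (14).

We record some consequences. Only $n^{O(\eta)}$ pairs $(i,j)$ occur on $G_I\cap G_J$. Taking one interval empty and multiplying shows that (14) also holds under the product of the two marginal laws. Summing (14) shows that the densities $d\mu_I/dP$ are uniformly integrable and have $q$-th moments at most $n^{O(\eta)}$. By the central limit theorem,

$$z(L)=e^{-\lambda_1L/n}+o(1)\quad\text{uniformly for }L=O(n). \tag{16}$$

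**Proof of (15)**

The claim is trivial if $|I|>n\log^2n$, so assume the contrary. We first find positive measures $c_\pm\le(1+o(1))1_{G_{I_\pm}}P$, of mass tending to one and depending on $I$ only through $I_\pm$, such that

$$E[AB\,U_{(0,s)}1_{G_I}]=c_-(A)c_+(B)+O(s^{-b+O(\eta)}). \tag{17}$$

Fix a large even integer $r$. For $s\le3r$ take $c_\pm=1_{G_{I_\pm}}P$. Otherwise cut $(0,s)$ into segments $S_1,\dots,S_r$ of length at least $3u$, where $u=\lfloor(s-1)/(3r)\rfloor$. Put

$$w_j=(U_{S_j}\wedge e^{x_*})\,1\{\text{no defect in }I\text{ of length at most }u\text{ meets }S_j\}.$$

Then $E|w_j-1|\le Cn^{-8\eta}$, and $w_2,\dots,w_{r-1}$ do not depend on $I$. Define

$$F=A1_{G_{I_-}}w_1,\qquad H=B1_{G_{I_+}}w_r,\qquad M(F,H)=E[Fw_2\cdots w_{r-1}H].$$

By (13), the left side of (17) equals $M(F,H)$ up to the allowed error.

We now use duplicate variables (Ginibre, 1970). Let primes denote an independent copy of the process. The pair of processes has mixing coefficients at most $2\alpha$. With $y_j=w_jw_j'-1$,

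$$2\{M(F,H)M(1,1)-M(F,1)M(1,H)\}=E\Big[(F-F')(H-H')\prod_{j=2}^{r-1}(1+y_j)\Big].$$

Expand

$$\prod_j(1+y_j)=\prod_jy_j+\sum_j\prod_{i<j}y_i\prod_{i>j}(1+y_i).$$

In the $j$-th term of the sum, the factors on the two sides of $S_j$ are at lag at least $u$. The left factor, including $F-F'$, has mean zero, because it changes sign when the copies are exchanged. The term is therefore $O(\alpha(u))$.

For the first product, keep only the even $j$ and apply (A). This gives the bound $C(n^{-8\eta(r/2-1)}+\alpha(u))$, which is $O(s^{-b})$ for large $r$. Since $M(1,1)\to1$, (17) holds with $c_-(A)=M(F,1)/M(1,1)$ and $c_+(B)=M(1,H)$.

Next put $U_\pm=U_{I_\pm}$ and $\mu_\pm=U_\pm1\{U_\pm\le\Lambda\}c_\pm$. We claim that

$$|\mu_I(AB)-\mu_-(A)\mu_+(B)|\le Cs^{-a'}. \tag{18}$$

Split the space into cells $\{\lfloor\log U_-\rfloor=i,\ \lfloor\log U_+\rfloor=j\}$. If $i$, $j$ and $i+j$ are all at most $\log\Lambda-3$, no truncation at $\Lambda$ is active. By (17) and (14), such a cell contributes at most $Ce^{i+j}\min(s^{-b+O(\eta)},\pi_{ij})$. Since $\min(x,y)\le x^{1-1/q}y^{1/q}$, these contributions add up to at most

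$$Cs^{-b(1-1/q)+O(\eta)}+\Lambda n^{-b+O(\eta)}.$$

By (14), the other cells, intersected with $G_{I_-}\cap G_{I_+}$, have total probability at most $n^{-b+O(\eta)}$. This holds under $P$ and under the product law. Their $\mu_I$-mass is thus at most $\Lambda n^{-b+O(\eta)}$, and so is their $\mu_-\otimes\mu_+$-mass on $\{U_-U_+\le\Lambda\}$. By the $q$-th moment bound, the $\mu_-\otimes\mu_+$-mass of $\{U_-U_+>\Lambda\}$ is at most $\Lambda^{1-q}n^{O(\eta)}$. Since $\Lambda n^{-b}=\Lambda^{1-q}=n^{-b(1-1/q)}$, (18) follows for small $\eta$.

It remains to normalize. Apply (18) with $s=\ell_*$ and $A=B=1$ to two intervals with the same $I_-$, one with $|I_+|=1$ and one with $|I_+|=n+1$. As in (16), the two masses of $\mu_+$ tend to $1$ and $e^{-\lambda_1}$. Hence, for $n\le L\le n\log^2n-n$,

$$z(L+n)\ge e^{-\lambda_2}z(L)-C\ell_*^{-a'}.$$

With (16) this gives $z(L)\ge ce^{-\lambda_2L/n}-C\ell_*^{-a'}$.

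Take the constant in (15) large. Then either the right side of (15) exceeds two, or $z(|I|)\ge\frac c2e^{-\lambda_2|I|/n}$. In the second case (15) follows from (18), with $\nu_\pm$ the normalized $\mu_\pm$. Where these are undefined, take $\nu_\pm=P$.

**Proof of (10)**

Let $|A|,|B|\le1$ depend on the times $t\le0$ and $t\ge3s$. Suppose $s\le\ell_*$, and condition on the cuts.

If there is a cut between $0$ and $s$, the conditional covariance is zero, and the conditional mean of $A$ depends only on the cuts before $s$. If there is none, both statements hold up to a multiple of the error in (15). Likewise, up to such an error, the conditional mean of $B$ depends only on the cuts after $2s$. These two families of cuts are independent.

Since $\lambda_2<\lambda$, the block $I$ containing a given time has $Ee^{\lambda_2|I|/n}\le C$. Thus $\alpha_{Q_n}(3s)\le Cs^{-a'}$. By monotonicity, (10) follows at all lags up to $n^{1+\eta}$ when $\eta$ is small.

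For larger lags, the same argument bounds $\alpha_{Q_n}(3s)$ by a multiple of the probability of no cut in $s$ steps. This is at most $e^{-\lambda s/n}\le Cs^{-a}$.

**Proof of (11)**

With probability tending to $e^{-\lambda}$, the sample lies in one block $I$, and $|I|/n$ is tight. Along any sequence of such blocks with $|I|=O(n)$, (16) gives

$$dP_I/dP=\exp\{T_I-\tau^2|I|/(2n)\}+o_P(1).$$

Pass to a subsequence on which $(\phi_n,T_{[1,n]})$ converges in law under $P$ to $(\phi,W)$. Then $W\sim N(0,\tau^2)$ and $E\phi=\pi$. The sums over the two outer parts of $I$ are asymptotically normal, independent of each other and of this pair. By Fatou's lemma and the Neyman–Pearson lemma,

$$\liminf P_I\phi_n\ge E[\phi\, e^{W-\tau^2/2}]\ge\Phi(\Phi^{-1}(\pi)-\tau).$$

Averaging over $I$ proves (11).

**Proof of (12)**

Take $s=\lfloor n^{1/2-3\eta}\rfloor$, so that $s^{-a'}=o(1/n)$. Let $I$ be the block containing $0$, and let $J=I\cap[-s,s]$. Apply (15) on each side of $0$. After averaging over $I$, replacing $P_I$ by $P_J$ changes the law of $Z_0$ by $o(1/n)$.

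All sums inside $J$ are $O(n^{-3\eta})$. So no truncation is active, and $P_J=e^{T_J}P/Ee^{T_J}$. Expand $P_J\varphi_0$ in the cumulants of $\varphi_0$ with $l$ copies of $T_J$, up to a fixed order at which the Taylor remainder is $o(1/n)$. By (A), the $l$-th term is at most

$$Cn^{-l/2}\sum_{d\le2s}(d+1)^{l-1}\alpha(d).$$

For $l\ge3$ this is $O(n^{-1}(s/\sqrt n)^{l-2})=o(1/n)$. In particular $P_J\varphi_0=E\varphi+O(n^{-1/2})$ for every $J$.

The event $J\ne[-s,s]$ has probability $O(s/n)$, so its effect is $o(1/n)$. We may therefore take for $\hat Q_n$ the marginal of $P_{[-s,s]}$. Extending the sums for $l=1,2$ to all times costs $O(n^{-1/2}s^{1-b})+o(1/n)=o(1/n)$. This proves (12) and completes the proof of Theorem 2. ∎

### Proof of Theorems 3 and 4

We build a process that shows dependence at a short lag only after a rare, long excursion of its partial sums. We then show that any mixing law that looks like it over short stretches must share this feature.

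**Construction of $P$**

Let the $Y_t$ be independent random signs. Let all coordinates of the $X_t$, except the first coordinate of $X_{1t}$, be uniform, independent of each other and of the signs. Call this the *base sequence*. Let $w(X_2)$ be the residual of $D$ on $\mathcal U_2$, scaled to unit norm. Put $g_t=w(X_{2t})Y_t$ and $S_l=g_1+\dots+g_l$. Let $\chi$ denote clipping to $[-1,1]$.

We are given a list of triples $(j,s,L)$, at most $j$ for each $j\ge j_0$, where $j_0$ is large and

$$2\le s\le s_j:=\lceil e^{(\log j)^2}\rceil,\qquad1\le L\le(\log j)^3 .$$

A *type* is a triple from the list, together with an integer $K\in[j^{1/2},j^{3/4}]$ and a sign $\sigma$. For a type put

$$m=2^j,\qquad x=j^{-1/8}\sqrt{2KL},\qquad\delta=\exp(-x-j^{1/16}).$$

At every time $t$ start one *chain* of every type. Its blocks are $B_i=t+((i-1)m,im]$ for $1\le i\le K+1$. It has its own independent standard normal variables $N_0,\dots,N_K,\xi$. Define

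$$\zeta_i=\chi\Big(\sigma j^{-1/8}m^{-1/2}\sum_{l\in B_i}g_l\Big),\qquad u_i=N_i-e^{-\zeta_i}N_{i-1}\quad(i\le K),$$

$$u_{K+1}=N_K+\delta\xi,\qquad u_{K+2}=\xi .$$

The covariance matrix $\Sigma(\zeta)$ of $(u_i)$ given $\zeta$ is tridiagonal, and

$$W:=u_{K+1}-\sum_{i\le K}e^{-(\zeta_{i+1}+\dots+\zeta_K)}u_i=\delta\xi+e^{-(\zeta_1+\dots+\zeta_K)}N_0. \tag{19}$$

For $i\le K+1$, write $\Phi(u_i)$ as a sum modulo one of $m$ shares, uniformly distributed subject to that constraint. Store one share at each time in $B_i$. Store $\Phi(\xi)$ at time $t+(K+1)m+s$. Hiding dependence in such sums is a familiar device in examples of mixing processes; compare Bradley (1986).

Each time receives countably many independent uniform variables. Interleave their digits to form the missing coordinate of $X_{1t}$. The resulting law $P$ is stationary. Its observations are pairwise independent, $X$ is uniform and $E(Y\mid X)=0$. So $\gamma(P)=0$, $\Omega$ is the identity and $\langle w,D\rangle=V^{-1/2}$.

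The variables $u_i$, $\zeta_i$, $\xi$ and $W$ are functions of the data. We use the same functions under any other law, with the value zero where decoding is undefined.

For $r\ge2$ we shall prove

$$\beta_P(r)\le3\sum_{\text{types}:\,s\ge r}e^{-L},\qquad\alpha_P(r)^2\le3\sup_{\text{types}:\,s\ge r}e^{-L}. \tag{20}$$

**Proof of (20)**

Consider the past $t\le0$ and the future $t\ge r$. Suppose the gap meets blocks of a chain. The visible shares of those blocks are then independent uniforms. The complete blocks on the two sides involve disjoint normal variables and disjoint parts of the base sequence. Such a chain creates no dependence.

Only the *straddling* chains matter, whose blocks are all in the past and whose $\xi$ is in the future. They have $s\ge r$, and there are at most $s$ of each type.

Given $\zeta$ and $u_1,\dots,u_K$, the variable $N_K$ is normal with precision

$$\sum_{i=0}^Ke^{2(\zeta_{i+1}+\dots+\zeta_K)}\le(K+1)e^{2\zeta^*},\qquad\zeta^*=\max_i(\zeta_{i+1}+\dots+\zeta_K).$$

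Given the base sequence, the past therefore informs on each straddling $\xi$ through one normal variable, independently across chains. Its correlation $\varrho$ with $\xi$ satisfies $\varrho^2\le\delta^2(K+1)e^{2\zeta^*}$.

The $g_t$ are bounded and symmetric with variance one. Hence $E\exp(yj^{1/8}\zeta_i)\le\exp(y^2/2+C/m)$ for $0\le y\le1$. Doob's inequality with $y=\sqrt{2L/K}$ gives $P(\zeta^*\ge x)\le2e^{-L}$. The straddling chains of one type have values of $\zeta^*$ within $CKs/\sqrt m\le1$ of each other. Outside probability $2e^{-L}$, all of them thus have $\varrho\le\exp(-j^{1/17})$.

A normal pair with correlation $\varrho$ is within $C\varrho$ of independence in total variation. Summing over chains gives the first bound in (20).

For the second bound, expand a centred function of the straddling $\xi$'s in Hermite polynomials. Conditioning on the past multiplies each coefficient by a nonempty product of the $\varrho$'s. The squared maximal correlation between past and future is therefore at most $\sup E\varrho^2$, as in Witsenhausen (1975). This proves (20).

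**The checks**

Given $n$, let $j$ be the largest integer with $2^j\sqrt j\le n$. Put

$$m=2^j,\qquad N=\lfloor n/m\rfloor\asymp\sqrt j,\qquad M=\lfloor m^{1/4}\rfloor .$$

For a type with this $j$, let $U_i(t)\in\mathbb R^M$ list the values $u_i/\sqrt M$ of the chains started at $t,\dots,t+M-1$. For all such types and all $i,t$, make the following checks.

(a) The Gram matrix of $U_i(t),U_{i+1}(t)$ is entrywise within $M^{-1/4}$ of the corresponding part of $\Sigma(\zeta)$ for the chain started at $t$.

(b) $|U_i(t)\cdot U_i(t+l)|\le M^{-1/4}$ for $1\le l\le M^{1/4}$.

(c) Over the $M$ chains, the average of $\chi(\xi)^2$ is at least $0.3$, and that of $\chi(\xi)$ lies in $[-0.01,0.01]$.

(d) $|g_{t+1}+\dots+g_{t+m}|\le j^{1/8}\sqrt m$.

Each check involves at most $3m$ consecutive times. Let $\mathcal G(I)$ be the event that all checks inside $I$ pass, and let $\mathcal G_n=\mathcal G((0,Nm])$.

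Under $P$ the chains are normal and independent given the base sequence, and $E\chi(\xi)^2>1/2$. So each of (a)–(c) fails with probability at most $e^{-c\sqrt M}$. By Hoeffding's maximal inequality, (d) fails somewhere in the sample with probability at most $CNe^{-cj^{1/4}}$. Thus $P(\mathcal G_n)\to1$.

Let $\hat\sigma_g^2$ be the sum of the sample autocovariances of $g$ at lags up to $\log n$ in absolute value. Let $\mathcal H_n$ be the event that

$$|\hat\sigma_g^2-1|,\qquad|R_n(0)-S_n/\sqrt n|,\qquad\Big|n^{-1}\sum_t\hat w_tD_t-V^{-1/2}\Big|$$

are all at most $\iota_n$. We let $\iota_n\to0$ so slowly that $P(\mathcal H_n)\to1$.

Now take any $Q_n\in\mathcal M(C)$ and a subsequence along which

$$Q_n(\mathcal G_n)\to e^{-\lambda}>0,\qquad\liminf Q_n(\mathcal H_n)>0,\qquad\sqrt nE_{Q_n}g\to\theta\in[-\infty,\infty].$$

Since $\hat\sigma_g^2$ is uniformly consistent, the long-run variance of $g$ under $Q_n$ tends to one. We prove three further relations. First, if either term is bounded,

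$$\sqrt nE_{Q_n}g-\sqrt{n/V}\,\gamma(Q_n)\to0. \tag{21}$$

Second, for a fixed integer $T\ge1$, real $y$ and sign $\sigma$, the event $E_n=\mathcal G((0,TNm])\cap\{\sigma S_{TNm}\ge yT\sqrt n\}$ satisfies

$$Q_n(E_n)\to e^{-\lambda T}\Phi\big((\sigma\theta-y)\sqrt T\big). \tag{22}$$

Third, suppose that $y>0$ and that this limit is positive, and fix $\iota>0$. For large $n$ and every triple $(j,s,L)$ in the list with the present $j$,

$$\alpha_{Q_n}(s)\ge Q_n(E_n)^k/20,\qquad k=\lceil2(1+\iota)L/(y^2T)\rceil. \tag{23}$$

**Proof of (21)**

By (9), on $\mathcal H_n$,

$$\sqrt nE_{Q_n}g-(1+o(1))\sqrt{n/V}\,\gamma(Q_n)=n^{-1/2}\sum_t\{w_{Q_n,n}(X_t)\epsilon_t-g_t+E_{Q_n}g\}+o_p(1).$$

The right side is tight, so both terms on the left are bounded if one is. Its limit laws are centred normal by (B). Every limit point of the difference in (21) is an atom of such a law, and is therefore zero.

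**Proof of (22)**

The interval $(0,Nm]$ contains of order $N$ translates of any interval $I$ of length $O(m)$, at lags at least $m$ from each other. Since $Q_n(\mathcal G_n)$ stays away from zero, (A) gives

$$Q_n(\mathcal G(I)^c)=O(1/N). \tag{24}$$

We may thus delete a fixed number of gaps of length $m$, with the checks that meet them, at cost $o(1)$. The remaining pieces are asymptotically independent. This shows that $Q_n(\mathcal G((0,TNm]))\to e^{-\lambda T}$.

Now use $l$ equal pieces. In each, a check fails with probability $O(1/l)$. By (B), the centred sum $S'$ of $g_t/\sqrt n$ over the piece has $L^4$ norm $O(l^{-1/2})$. By Hölder's inequality, $e^{\mathrm i\omega S'}$ and the indicator of passing have covariance $O(l^{-5/4})$ for fixed $\omega$. Multiply over the pieces, let $n\to\infty$ and then $l\to\infty$. The centred sum is asymptotically independent of $\mathcal G((0,TNm])$, and (22) follows from (B).

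**Proof of (23)**

Use the type with sign $\sigma$ and $K=k(TN+1)$. This value of $K$ is allowed because $k=O((\log j)^3)$. Let $F_0$ be the intersection of the $k$ translates of $E_n$ by $0,(TN+1)m,2(TN+1)m,\dots$. It depends only on $(0,Km]$. By (A),

$$Q_n(F_0)\sim Q_n(E_n)^k=m^{-o(1)} .$$

Let $F$ be the part of $F_0\cap\mathcal G((0,(K+2)m])$ on which

$$|U_i(0)\cdot U_l(0)|\le M^{-1/16}\quad\text{whenever }l\ge i+2. \tag{25}$$

We claim that $Q_n(F_0\setminus F)=o(Q_n(F_0))$. The checks not covered by $F_0$ lie in $k$ intervals of length $O(m)$. Each of these is close to at most two of the translates. By (24) and (A), failures of these checks remove at most $CkQ_n(E_n)^{k-2}/N=o(Q_n(F_0))$.

Condition (25) concerns blocks that may be too far apart to lie in one sample, and it is here that mixing forces the structure. Let $\tilde U_i(t)$ equal $U_i(t)$ if $|U_i(t)|^2\le10$ and check (b) holds for it, and zero otherwise. Apply (A) to $\tilde U_i(0)^{\otimes2}$ and $\tilde U_l(t)^{\otimes2}$, where $l\ge i+2$. By stationarity,

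$$E_{Q_n}\big(\tilde U_i(0)\cdot\tilde U_l(t)\big)^2$$

is the same for all $t\ge0$, up to $O(m^{-a})$.

By (b), the vectors $\tilde U_l(t)$, $0\le t\le M^{1/4}$, have a Gram matrix of norm at most $11$. The sum of the squared inner products over these $t$ is then at most $110$. So the expectation at $t=0$ is $O(M^{-1/4})$. Where the checks pass, $\tilde U_i(0)=U_i(0)$ for all $i$. By Markov's inequality, the checks pass and (25) fails with probability $O(K^2M^{-1/8})$. This proves the claim.

On $F$, the whole Gram matrix of $U_1(0),\dots,U_{K+2}(0)$ is entrywise within $M^{-1/16}$ of $\Sigma(\zeta)$, where $\zeta$ belongs to the chain started at $0$. The coefficients of $W$ in (19), and also $1/\delta$, are at most $m^{o(1)}$. The coefficients vary by at most $m^{-1/4+o(1)}$ over the $M$ chains. Evaluating the quadratic form with the help of (19) gives

$$\frac1M\sum_{t=0}^{M-1}\big(W(t)/\delta-\xi(t)\big)^2=\delta^{-2}e^{-2(\zeta_1+\dots+\zeta_K)}+o(1).$$

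By (d), no $\zeta_i$ is clipped on $F$. Since $x\ge j^{1/8}$,

$$\zeta_1+\dots+\zeta_K\ge j^{-1/8}kyT\sqrt N-k\ge(\sqrt{1+\iota}-o(1))\,x\ge x+2j^{1/16}.$$

The mean square above therefore tends to zero, uniformly on $F$.

Put $A_t=1_{F_0}\chi(W(t)/\delta)$ and $B_t=\chi(\xi(t))$. These variables are at lag $s$. By (c), the average of $E_{Q_n}A_tB_t$ over $0\le t<M$ is at least $(0.3-o(1))Q_n(F_0)$. By stationarity, (c) and (24), $|E_{Q_n}B_t|\le0.01+o(1)$. Some covariance is thus at least $Q_n(F_0)/4$, and (A) gives (23).

**End of the proof of Theorem 3**

Use the triples $(j,\ s_j,\ b\log s_j+2\log j)$. By (20), $\beta_P(r)\le6r^{-b}\sum_jj^{-5/4}$, so $P\in\mathcal M$.

Put $\alpha_1=1\wedge\alpha_0e^{\kappa h^2/2}$, and reject on the event

$$\mathcal G_n\cap\mathcal H_n\cap\{S_{Nm}/\sqrt n\ge-h-\Phi^{-1}(\alpha_1)\}.$$

The power at $P$ tends to $\Pi_\kappa(h)$.

Suppose that the rejection probability has a positive limit along a subsequence of null laws $Q_n\in\mathcal M(C)$. Pass to a further subsequence as above. By (21), $\theta=-h$. By (22) with $T=1$, the limit is at most $e^{-\lambda}\alpha_1$.

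Apply (23) with $\sigma=-1$ and $y\ge h$. Here $L\sim b\log s_j\to\infty$ and $\alpha_{Q_n}(s_j)\le Cs_j^{-a}$. Taking logarithms gives

$$a\le\frac{2(1+\iota)b}{y^2T}\Big\{\lambda T-\log\Phi\big((h-y)\sqrt T\big)\Big\}.$$

Let $T\to\infty$ and $\iota\to0$. Then

$$ay^2\le b\{2\lambda+(y-h)^2\}\quad\text{for all }y\ge h .$$

If $b=a$, this fails for large $y$, so there is no such subsequence. If $b>a$, take $y=hb/(b-a)$. We get $2\lambda\ge\kappa h^2$, and hence $e^{-\lambda}\alpha_1\le\alpha_0$. ∎

**End of the proof of Theorem 4**

We may assume that $c(s)$ is nonincreasing and at most $s^{-a}$. Put $L_s=\log(3/c(s)^2)$. Use all triples $(j,s,L_s)$ with $j\ge j_0$, $2\le s\le j$ and $L_s\le(\log j)^3$. By (20), $\alpha_P(r)\le c(r)$ for $r\ge2$.

Let $(Q_n)$ be local at $P$. By contiguity, $\lambda=0$ and $Q_n(\mathcal H_n)\to1$. Suppose that $\theta\ne0$ along a subsequence. Let $\sigma$ be its sign, and put $y=1\wedge|\theta|$. For any fixed $s$, choose $T$ so large that $k=1$. Then (22) and (23) give $\liminf\alpha_{Q_n}(s)\ge1/40$. As $s$ is arbitrary, this contradicts (H.3). So $\theta=0$, and (21) gives $\sqrt n\,\gamma(Q_n)\to0$.

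The last assertion follows by Hodges' device. List a countable determining class of cylinder events. Let $\mathcal A_n$ be the event that the first $l_n$ of them have sample frequencies within $1/l_n$ of their probabilities under $P$. If $l_n\to\infty$ slowly enough, then $P(\mathcal A_n)\to1$. By ergodicity, $P'(\mathcal A_n)\to0$ for every other $P'\in\mathcal M$. Both limits pass to local sequences by contiguity. It suffices to replace the given estimator by $0$ on $\mathcal A_n$. ∎

## References

- arXiv:2612.30007 (2026) Semiparametric efficiency bounds for moment restriction models with time series observations. Preprint.
- Bradley, R. C. (1986) A bilaterally deterministic ρ-mixing stationary random sequence. *Trans. Amer. Math. Soc.*, **294**, 233-241.
- Camlong-Viot, C., Rodríguez-Póo, J. M. and Vieu, P. (2006) Nonparametric and semiparametric estimation of additive models with both discrete and continuous variables under dependence. In *The Art of Semiparametrics*. Physica-Verlag, Heidelberg.
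- Carrasco, M. and Florens, J.-P. (2014) On the asymptotic efficiency of GMM. *Econometric Theory*, **30**, 372-406.
- Chamberlain, G. (1987) Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, **34**, 305-334.
- Chamberlain, G. (1992) Efficiency bounds for semiparametric regression. *Econometrica*, **60**, 567-596.
- Dehling, H. and Philipp, W. (1982) Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, **10**, 689-701.
- Delgado, M. A. and Mora, J. (1995) Nonparametric and semiparametric estimation with discrete regressors. *Econometrica*, **63**, 1477-1484.
- Donald, S. G. and Newey, W. K. (1994) Series estimation of semilinear models. *Journal of Multivariate Analysis*, **50**, 30-40.
- Fan, J., Härdle, W. and Mammen, E. (1998) Direct estimation of low-dimensional components in additive models. *Annals of Statistics*, **26**, 943-971.
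- Ginibre, J. (1970) General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, **16**, 310-328.
- Greenwood, P. E. and Wefelmeyer, W. (1995) Efficiency of empirical estimators for Markov chains. *Annals of Statistics*, **23**, 132-143.
- Hájek, J. (1970) A characterization of limiting distributions of regular estimates. *Z. Wahrsch. Verw. Gebiete*, **14**, 323-330.
- Hansen, L. P. (1985) A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *Journal of Econometrics*, **30**, 203-238.
- Móricz, F. (1976) Moment inequalities and the strong laws of large numbers. *Z. Wahrsch. Verw. Gebiete*, **35**, 299-314.
- Müller, U. K. (2011) Efficient tests under a weak convergence assumption. *Econometrica*, **79**, 395-435.
- Penev, S. (1991) Efficient estimation of the stationary distribution for exponentially ergodic Markov chains. *Journal of Statistical Planning and Inference*, **27**, 105-123.
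- Politis, D. N. and Romano, J. P. (1994) The stationary bootstrap. *J. Amer. Statist. Assoc.*, **89**, 1303-1313.
- Pratt, J. W. (1961) Length of confidence intervals. *J. Amer. Statist. Assoc.*, **56**, 549-567.
- Rio, E. (2000) *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer, Berlin.
- Robinson, P. M. (1988) Root-n consistent semiparametric regression. *Econometrica*, **56**, 931-954.
- Witsenhausen, H. S. (1975) On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, **28**, 100-113.
- Yokoyama, R. (1980) Moment bounds for stationary mixing sequences. *Z. Wahrsch. Verw. Gebiete*, **52**, 45-57.
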